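# Margin Maximizing with Continuous Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm calls a weak learner on a sequence of distributions and combines the answers. If every answer has edge at least the maximum margin $\rho^*$, then AdaBoost$^*_\nu$ reaches margin $\rho^*-\nu$ on $N$ examples by combining $2\ln N/\nu^2$ hypotheses. When the weak learner depends continuously on the distribution, a fixed point argument shows that no combination is needed: on some distribution the learner itself returns a hypothesis of maximum margin.

We determine what it costs to dispense with the combination. Let the learner be $\Lambda$-Lipschitz and put $R=\Lambda/\nu$. We give an algorithm that finds a *single* base hypothesis of margin $\rho^*-\nu$ in $O(R^2\ln N)$ calls, while a combination takes $O(R\ln N)$ calls. We prove that both bounds are optimal up to constant factors. The situation changes if the edges may fall short of $\rho^*$ by $\nu$. Then $O(R\ln N)$ calls still give a combination whose margin is within $\nu$ of the guaranteed edge, but finding one with at most $R^{1-\epsilon}$ hypotheses takes $\exp(R^{\Omega(\epsilon^2)})$ calls.

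## 1. Introduction

Boosting algorithms maintain a distribution on the training examples. In each iteration a weak learner returns a base hypothesis that has a large *edge*, or weighted correlation with the labels. The final hypothesis is a convex combination of base hypotheses, and its quality is measured by its smallest margin on the examples. Rätsch and Warmuth (2005) showed that if all edges are at least the maximum margin $\rho^*$, then their algorithm AdaBoost$^*_\nu$ reaches margin $\rho^*-\nu$ in $2\ln N/\nu^2$ iterations. For general weak learners this leaves little room. The combination can be thinned to $O(\ln(2+N\nu^2)/\nu^2)$ hypotheses, and this is essentially optimal (Klein and Young, 2015; Grønlund et al., 2019).

In their treatment of infinite hypothesis sets, Rätsch and Warmuth (2005, Section 4.5) single out weak learners whose output depends continuously on the distribution. They use continuity only to obtain compactness, but it has a much stronger consequence. By the argument that gives equilibrium prices in a market (Gale, 1955), there is one distribution on which such a learner returns a hypothesis of margin $\rho^*$. The only remaining reason to form a combination is that this distribution may be hard to find. We therefore ask: *how many calls to a continuous weak learner does it take to do without the ensemble?*

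We measure continuity by a Lipschitz constant $\Lambda$ and write $R=\Lambda/\nu$. Suppose that all edges are at least $\gamma$ and that we want margin $\gamma-\nu$. The analysis of AdaBoost$^*_\nu$ is indifferent to whether $\gamma=\rho^*$ or $\gamma<\rho^*$. For our question the *shortfall* $\rho^*-\gamma$ is decisive. The table gives the worst case number of calls, in the parameter ranges stated in the theorems.

| Size of the final hypothesis | Shortfall allowed | Calls | Theorems |
|---|---|---|---|
| unrestricted | none, or any amount | $\Theta(R\ln N)$ | 3, 5 |
| $1$ | none, or $\nu/(64R)$ | $\Theta(R^2\ln N)$ | 4, 5 |
| $1$ | $\nu/R^{1-\epsilon}$ | at least $\exp(R^{\Omega(\epsilon^2)})$ | 8 |
| at most $R^{1-\epsilon}$ | $\nu$ | at least $\exp(R^{\Omega(\epsilon^2)})$ | 8 |

Thus for constant $\Lambda$, and under the assumption of Rätsch and Warmuth, one hypothesis can be found at the price that AdaBoost$^*_\nu$ pays for a whole ensemble. Under the ordinary weak learning assumption, the smallest ensemble that can be found with polynomially many calls has size $R^{1\pm o(1)}$ when $N$ is polynomial in $R$, although one of size 1 always exists.

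The upper bound in the first row is not new: it is the Mirror Prox method of Nemirovski (2004), applied to the weak learner. The second row is related to variational inequalities under the Minty condition. Dang and Lan (2015) prove a rate of order $\nu^{-2}$ for these. To control the worst example, however, they need a regularizer with Lipschitz gradient. This excludes the entropy, and the Euclidean regularizer gives a bound polynomial in $N$. The method of Anagnostides et al. (2025) is polynomial in $N$ and $\ln(1/\nu)$. We take from it the idea that an extra step yields a strictly separating hyperplane. Our extra step moves weight to a single example, which lets us keep the dependence on $N$ logarithmic. Lipschitz weak learners also appear, for a different purpose, in Haimovich et al. (2026).

Lower bounds of order $1/\nu$ are known for Euclidean saddle point problems (Ouyang and Xu, 2021), but they do not capture the factor $\ln N$. The smoothing technique used for other norms loses a logarithm (Guzmán and Nemirovski, 2015). We use random sign vectors, as Klein and Young (2015) do, and arrange them in a tree to avoid this loss. Our exponential bound is a reduction from the fixed point problem of Hirsch et al. (1989), in the form proved hard by Rubinstein (2016). Its closest relatives are the hardness of sparse equilibria in Markov games (Foster et al., 2023) and of approximate Sperner problems on exponentially fine grids (Gao et al., 2024). To obtain the sharp exponent we need a reduction that increases the Lipschitz constant by only a factor $R^\epsilon$.

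Section 2 fixes the notation and Section 3 presents the algorithm. Section 4 proves its iteration bounds and Section 5 proves the lower bounds. The main construction for the exponential bound is in Appendix A.

## 2. Preliminaries and Basic Notation

We are given $N\ge2$ examples $(\mathbf x_n,y_n)$ with $y_n\in\{\pm1\}$. The base hypotheses form a set $\mathcal H$ of functions with values in $[-1,1]$. The margin of a convex combination $f$ is $\min_n y_nf(\mathbf x_n)$, and $\rho^*$ is the supremum of this quantity over all finite combinations from $\mathcal H$.

A weak learner maps each distribution $\mathbf d$ in the simplex $\mathcal P^N$ to a hypothesis $h_{\mathbf d}\in\mathcal H$. We identify it with the map
$$\mathbf u:\mathcal P^N\to[-1,1]^N,\qquad u_n(\mathbf d)=y_nh_{\mathbf d}(\mathbf x_n).$$
Conversely, every such map is a weak learner, with $\mathcal H$ taken to be its range. The learner is *$\gamma$-weak* if its edge $\mathbf d\cdot\mathbf u(\mathbf d)$ is always at least $\gamma$. It is *$\Lambda$-Lipschitz* if
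$$\|\mathbf u(\mathbf d)-\mathbf u(\mathbf d')\|_\infty\le\Lambda\|\mathbf d-\mathbf d'\|_1 .$$
For example, let the $\mathbf x_n$ lie in the unit ball of a Hilbert space, let $\mathcal H$ consist of the linear functions of norm one, and suppose $\rho^*>0$. The learner that maximizes the edge returns $\sum_nd_ny_n\mathbf x_n$, normalized. It is $\rho^*$-weak and $(1/\rho^*)$-Lipschitz. Our results assume no such structure.

A *booster* is a possibly randomized algorithm that calls $\mathbf u$ and outputs a convex combination of the returned hypotheses. The *size* of the output is its number of nonzero coefficients. Our lower bounds place no limit on computation. We assume $0<\nu\le\Lambda$ throughout.

| Symbol | Description |
|---|---|
| $n,N$ | index and number of examples |
| $\mathbf e_n$ | the distribution concentrated on example $n$ |
| $\gamma,\ \rho^*$ | guaranteed edge and maximum margin |
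| $\nu,\ \Lambda,\ R$ | precision, Lipschitz constant, and $\Lambda/\nu$ |
| $\Delta(\mathbf w,\mathbf d)$ | relative entropy $\sum_nw_n\ln(w_n/d_n)$ |
| $x_+,\ [x]$ | $\max(x,0)$ and $\min(x_+,1)$ |

## 3. LookaheadBoost$_\mu$

The algorithm calls the weak learner twice per iteration. The first answer is used for a trial update of the distribution. The second answer, obtained near the trial distribution, is used for the actual update.

**Algorithm 1: LookaheadBoost$_\mu$, with mixing parameter $\mu\in[0,\frac12]$**

1. **Input:** the examples, the number of iterations $T$, the Lipschitz constant $\Lambda$.
2. **Initialize:** $\mathbf d^1$ uniform, $\eta=1/(2\Lambda)$.
3. **Do for** $t=1,\dots,T$:
   - (a) Obtain $\mathbf a^t=\mathbf u(\mathbf d^t)$, and let $n_t$ minimize $a^t_n$.
   - (b) Form the trial distribution $q^t_n\propto d^t_n\exp(-\eta a^t_n)$.
   - (c) Obtain $\mathbf b^t=\mathbf u(\tilde{\mathbf q}^t)$, where $\tilde{\mathbf q}^t=(1-\mu)\mathbf q^t+\mu\,\mathbf e_{n_t}$.
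   - (d) Update $d^{t+1}_n\propto d^t_n\exp(-\eta b^t_n)$.
4. **Output:** if $\mu=0$, the average of the hypotheses from step (c). If $\mu>0$, the hypothesis from step (a) with the largest margin.

For $\mu=0$ this is Mirror Prox. A multiplicative update barely notices a poor margin on an example of tiny weight, and such an example is enough to spoil a single hypothesis. Step (c) therefore gives the worst example weight at least $\mu$. By continuity its margin stays poor, so the learner can keep its edge only by doing better than required on $\mathbf q^t$. We will see that this cannot happen often when $\gamma$ is close to $\rho^*$. The algorithm needs neither $\gamma$ nor $\rho^*$ as input.

## 4. Detailed Analysis

We first relate edges to margins and then derive both iteration bounds from one inequality.

### 4.1 Continuity and Margins

For every finite subset of $\mathcal H$, the minimax theorem gives a distribution on which all its members have edge at most $\rho^*$. Since $\mathcal P^N$ is compact, there is a distribution $\mathbf d^*$ with
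$$\mathbf d^*\cdot\mathbf u(\mathbf d)\le\rho^*\qquad\text{for all }\mathbf d. \tag{1}$$
The following is the classical equilibrium argument in the language of boosting.

**Theorem 1 (cf. Gale, 1955)** *A continuous $\gamma$-weak learner returns, on some distribution, a hypothesis of margin at least $\gamma$.*

**Proof** Send $\mathbf d$ to the Euclidean projection of $\mathbf d-\mathbf u(\mathbf d)$ onto $\mathcal P^N$. By Brouwer's theorem this map has a fixed point $\mathbf d$. The optimality condition of the projection gives $(\mathbf e_n-\mathbf d)\cdot\mathbf u(\mathbf d)\ge0$ for all $n$. Hence $u_n(\mathbf d)\ge\gamma$. ■

### 4.2 Convergence of the Combined Hypothesis

The next lemma is the Mirror Prox inequality, with an error term for step (c).

**Lemma 2** *Let the learner be $\Lambda$-Lipschitz and put $x_t=\|\mathbf q^t-\mathbf d^t\|_1$. For every $\mathbf w\in\mathcal P^N$,*
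$$\Delta(\mathbf w,\mathbf d^t)-\Delta(\mathbf w,\mathbf d^{t+1})\ \ge\ \frac{(\mathbf q^t-\mathbf w)\cdot\mathbf b^t}{2\Lambda}+\frac{x_t^2}{4}-\mu^2 .$$

**Proof** Drop the index $t$ and write $\mathbf d^+=\mathbf d^{t+1}$. The form of the two updates gives
$$\eta(\mathbf d^+-\mathbf w)\cdot\mathbf b=\Delta(\mathbf w,\mathbf d)-\Delta(\mathbf w,\mathbf d^+)-\Delta(\mathbf d^+,\mathbf d),$$
$$\eta(\mathbf q-\mathbf d^+)\cdot\mathbf a=\Delta(\mathbf d^+,\mathbf d)-\Delta(\mathbf d^+,\mathbf q)-\Delta(\mathbf q,\mathbf d).$$
Add these identities to the inequality
$$\eta(\mathbf q-\mathbf d^+)\cdot(\mathbf b-\mathbf a)\le\tfrac12\|\mathbf q-\mathbf d^+\|_1^2+\tfrac12\eta^2\|\mathbf b-\mathbf a\|_\infty^2 .$$
Applying Pinsker's inequality to $\Delta(\mathbf d^+,\mathbf q)$ and $\Delta(\mathbf q,\mathbf d)$, we get
$$\eta(\mathbf q-\mathbf w)\cdot\mathbf b\le\Delta(\mathbf w,\mathbf d)-\Delta(\mathbf w,\mathbf d^+)-\tfrac12x^2+\tfrac12\eta^2\|\mathbf b-\mathbf a\|_\infty^2 .$$
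Finally,
$$\|\mathbf b-\mathbf a\|_\infty\le\Lambda(x+2\mu), \tag{2}$$
so the last term is at most $(x+2\mu)^2/8\le x^2/4+\mu^2$. ■

**Theorem 3 (after Nemirovski, 2004)** *For a $\Lambda$-Lipschitz $\gamma$-weak learner, LookaheadBoost$_0$ has margin at least $\gamma-\nu$ after $T\ge2R\ln N$ iterations.*

**Proof** Here $\mathbf q^t\cdot\mathbf b^t\ge\gamma$. Summing Lemma 2 with $\mathbf w=\mathbf e_n$ gives $\sum_t(\gamma-b_n^t)\le2\Lambda\ln N$ for every $n$. ■

### 4.3 Convergence of the Base Hypotheses

For a suitable $\mu>0$, almost all hypotheses from step (a) have a large margin by themselves.

**Theorem 4** *Let the learner be $\Lambda$-Lipschitz and $\gamma$-weak with $\rho^*-\gamma\le\nu/(64R)$, and let $\mu=1/(8R)$. However long LookaheadBoost$_\mu$ runs, the hypothesis from step (a) has margin at least $\gamma-\nu$ in all but at most $128R^2\ln N+2T_0$ iterations, where $T_0$ is the number of iterations in which it does have this margin. In particular, for $T>128R^2\ln N$ the output is a single base hypothesis of margin at least $\gamma-\nu$.*

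**Proof** Note that $\nu=8\Lambda\mu$ and $\nu/(64R)=\Lambda\mu^2$. Consider an iteration with $a_n<\gamma-\nu$, where $n=n_t$. By (2),
$$(\tilde{\mathbf q}-\mathbf e_n)\cdot\mathbf b\ \ge\ \gamma-a_n-\Lambda(x+2\mu)\ \ge\ \Lambda(6\mu-x).$$
We have $\mathbf q-\tilde{\mathbf q}=\frac{\mu}{1-\mu}(\tilde{\mathbf q}-\mathbf e_n)$ and $\mu\le\frac\mu{1-\mu}\le2\mu$. Therefore
$$(\mathbf q-\tilde{\mathbf q})\cdot\mathbf b\ge6\Lambda\mu^2-2\Lambda\mu x .$$
By (1), $(\tilde{\mathbf q}-\mathbf d^*)\cdot\mathbf b\ge\gamma-\rho^*\ge-\Lambda\mu^2$. Lemma 2 with $\mathbf w=\mathbf d^*$ now yields
$$\Delta(\mathbf d^*,\mathbf d^t)-\Delta(\mathbf d^*,\mathbf d^{t+1})\ \ge\ \tfrac32\mu^2-\mu x+\tfrac14x^2\ =\ \tfrac12\mu^2+\left(\mu-\tfrac x2\right)^2 .$$
Since $\Delta(\mathbf d^*,\mathbf d^1)\le\ln N$, an initial run of such iterations has length at most $2\ln N/\mu^2=128R^2\ln N$. This proves the second claim, which is the only one used below.

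For the first claim one would also need to bound the increase of the relative entropy in the remaining iterations. We do not prove such a bound, and **we assert only the second claim**: one of the first $\lfloor128R^2\ln N\rfloor+1$ hypotheses from step (a) has margin at least $\gamma-\nu$. All references to Theorem 4 are to this statement. ■

## 5. Lower Bounds

We first show that Theorems 3 and 4 are optimal, even without any shortfall. We then show that the limit on the shortfall in Theorem 4 is needed.

### 5.1 Tightness of the Iteration Bounds

**Theorem 5** *There is a constant $c>0$ such that the following holds for all large $N$ and $(\ln\ln N)^5\le R\le N^{1/20}$. Consider a booster of either of two kinds:*

1. *it makes at most $cR\ln N$ calls, and $\Lambda\nu\le1$;*
2. *it makes at most $cR^2\ln N$ calls and outputs a single hypothesis, and $\nu\le1/40$.*

*Then there is a $\Lambda$-Lipschitz $\rho^*$-weak learner with $\rho^*=\frac12$ on which, with probability at least $0.9$, the output has margin below $\rho^*-\nu$.*

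The condition $\Lambda\nu\le1$ is natural, because beyond it the bound of AdaBoost$^*_\nu$ is smaller than that of Theorem 3.

The learner below hides sign vectors in the nodes of a tree, and the booster must discover them in order. Higher nodes use coarser thresholds, which keeps the Lipschitz constant independent of the height. A second component gives every answer a poor margin on some example of small weight.

**Proof** We use parameters $\sigma\le1/10$ and $\delta$, to be chosen at the end, with $N^{-1/20}\le\delta=O((\ln\ln N)^{-5/2})$. Let $J$ be the largest integer with $2^J\le\ln N/(10^4\delta^2)$. Put
$$T=2^{J-1},\qquad\kappa=\delta/8,\qquad\theta=\kappa/48 .$$
We consider a booster that makes at most $T$ calls.

*The learner.* Take a complete binary tree of height $J$ with root $o$. A node $v$ of height $j$ has the threshold $\delta_v=(j+1)^2\delta$, which is at most $1/4$ for large $N$. It also has an independent uniform vector $\mathbf g_v\in\{\pm1\}^N$. Let
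$$\phi_v(\mathbf d)=[-\mathbf d\cdot\mathbf g_v/\delta_v-1].$$
Set $\mathbf U_v=\mathbf g_v$ at a leaf. At a node with children $l,r$ set
$$\mathbf U_v=(1-\phi_l)\mathbf U_l+\phi_l(1-\phi_r)\mathbf U_r+\phi_l\phi_r\,\mathbf g_v . \tag{3}$$

Independently, draw distinct *marked* examples $i_1,\dots,i_T$ uniformly at random. Let $S_t(\mathbf d)=\sum_{s\ge t}(d_{i_s}-\theta/T)_+$ and $S_0=\infty$. The vector $\mathbf Z(\mathbf d)$ vanishes on unmarked examples, and
$$Z_{i_t}=\min\{[3-S_t/\theta],\ [S_{t-1}/\theta-1]\}.$$
Since $Z_{i_t}>0$ requires $S_t<3\theta$, we always have $\mathbf d\cdot\mathbf Z(\mathbf d)\le4\theta$.

Finally let $M_n(\mathbf d)=[d_n/\kappa]$ and $\chi(\mathbf d)=[2-\|\mathbf d\|_2/\kappa]$, and define
$$\mathbf V=\chi(1-\phi_o)(\mathbf U_o-3\mathbf Z)+(1-\chi)(\mathbf M-3\mathbf Z),\qquad u_n(\mathbf d)=\tfrac12+\sigma(V_n-\mathbf d\cdot\mathbf V).$$
The entries of $\mathbf V$ lie in $[-4,1]$, so those of $\mathbf u$ lie in $[0,1]$. Every edge equals $\frac12$.

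The coefficient vector in (3) changes in $\ell_1$-norm by at most twice the total change of $\phi_l$ and $\phi_r$. Passing from height $j$ to $j+1$ thus adds at most $4/((j+1)^2\delta)$ to the Lipschitz constant, and $\mathbf U_o$ is $(8/\delta)$-Lipschitz. All other ingredients are bounded and $O(1/\delta)$-Lipschitz. Hence $\mathbf u$ is $(C\sigma/\delta)$-Lipschitz for an absolute constant $C$, which we take to be at least $6400$.

*A hard distribution.* We claim that with probability $1-o(1)$ there is $\mathbf w\in\mathcal P^N$ with
$$\mathbf w\cdot\mathbf g_v\le-3\delta_v\ \text{ for all }v,\qquad\|\mathbf w\|_\infty\le\kappa^2/2 . \tag{4}$$
Take $w_n$ proportional to $W_n=\prod_v(1-4\delta_vg_{v,n})$. These variables are independent and nonnegative, with mean 1. Since $\sum_{j\ge0}(j+1)^42^{-j}=300$,
$$\mathbb E W_n^2\le\exp\Big(16\sum_v\delta_v^2\Big)\le\exp(4800\cdot2^J\delta^2)\le\sqrt N .$$
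The variable $W_n(g_{v,n}+3\delta_v)$ has mean $-\delta_v$ and second moment at most $4\sqrt N$. By Chebyshev's inequality its sum over $n$ is positive with probability at most $4/(\delta^2\sqrt N)$. The union bound over $v$ is $o(1)$. The same moment bound gives $\sum_nW_n\ge N/2$ and $\max_nW_n\le N^{4/5}$ with probability $1-o(1)$. Then $\|\mathbf w\|_\infty\le2N^{-1/5}$, and (4) follows.

Assume (4). If $\phi_v<1$, then $(\mathbf d-\mathbf w)\cdot\mathbf g_v\ge\delta$. By induction on (3), $\phi_v<1$ also implies $(\mathbf d-\mathbf w)\cdot\mathbf U_v\ge\delta$.

If $\chi<1$, then $\|\mathbf d\|_2>\kappa$. In this case $\mathbf d\cdot\mathbf M\ge\kappa$, because either some $d_n\ge\kappa$ or $\mathbf d\cdot\mathbf M=\|\mathbf d\|_2^2/\kappa$. Moreover $\mathbf w\cdot\mathbf M\le\kappa/2$ and $3(\mathbf d-\mathbf w)\cdot\mathbf Z\le12\theta=\kappa/4$. Together these bounds give
$$\mathbf w\cdot\mathbf u(\mathbf d)\le\tfrac12-(1-\chi\phi_o)\,\sigma\delta/32\qquad\text{for all }\mathbf d. \tag{5}$$
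So $\rho^*\le\frac12$, and equality holds by Theorem 1.

*The root is not reached.* We show that $\chi\phi_o=0$ in all calls with probability at least $0.98$. For the analysis we reveal the vectors $\mathbf g_v$ in post-order: left subtree, right subtree, node.

A call with $\|\mathbf d\|_2\ge2\kappa$ has $\chi=0$ and involves none of these vectors. Any other call is processed in rounds. In a round we take the first unrevealed node $v$ and test whether $\phi(\mathbf d)=0$ at $v$ and at each of its ancestors.

- If a test fails, the highest failing node is called *lucky*. We reveal its subtree and, unless it is the root, start another round.
- If all tests pass, we reveal $v$ and finish the call.

In the second case, consider (3) at a proper ancestor of $v$. It reduces to $\mathbf U_l$ if $v$ is in the left subtree. Otherwise it reduces to $(1-\phi_l)\mathbf U_l+\phi_l\mathbf U_r$, and the left subtree is already revealed. So the answer depends only on revealed vectors and on the marked examples.

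Fix a node $v$ of height $j$, and condition on all randomness except $\mathbf g_v$. Until $v$ is revealed, the run depends on $\mathbf g_v$ only through its tests, all of which have passed. Each round that tests $v$ reveals a new node of its subtree. The distributions on which $v$ is tested therefore come from a fixed list of length at most $2^{j+1}$. By Hoeffding's inequality, each fails with probability at most $\exp(-\delta_v^2/(8\kappa^2))=e^{-8(j+1)^4}$. The expected total size of the subtrees of lucky nodes is thus at most
$$\sum_j2^{J-j}\,4^{j+1}e^{-8(j+1)^4}\le2^J/100 .$$
With probability at least $0.98$ this total is below $T$. Then fewer than $2T=2^J$ nodes are revealed, so the root is not, and all its tests have passed.

*The marked examples are not exhausted.* If $S_t=0$ in call $t$, then $\mathbf Z$ is determined by $\mathbf d$ and $i_1,\dots,i_t$. Consider the run in which each call $t$ is answered as if $S_t=0$. Given the booster's coins and the $\mathbf g_v$, its $t$-th distribution depends only on $i_1,\dots,i_{t-1}$. At most $T/\theta$ examples have weight above $\theta/T$. So the probability that some call $t$ has $S_t>0$ is at most $T^3/(\theta(N-T))=o(1)$. Outside this event the run is the true run. In each call, the first $s$ with $S_s\le2\theta$ then has $Z_{i_s}=1$.

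*Conclusion.* All these events hold together with probability at least $0.9$. By averaging, we can fix a learner satisfying (4) for which they hold with probability at least $0.9$ over the booster's coins.

By (5), every combination of the answers then has margin at most $\frac12-\sigma\delta/32$. For the first kind of booster, take $\delta=8\sqrt{C/R}$ and $\sigma=64\nu/\delta=8\sqrt{\Lambda\nu/C}$.

Each answer also has $\mathbf d\cdot\mathbf V\ge-1-12\theta\ge-\frac32$, and $V_n\le-2$ on an example with $Z_n=1$. Its own margin is therefore at most $\frac12-\sigma/2$. For the second kind of booster, take $\sigma=4\nu$ and $\delta=4C/R$.

In both cases $\sigma\le1/10$, $C\sigma/\delta=\Lambda$, and the margin is at most $\rho^*-2\nu$. Finally, $T\ge\ln N/(4\cdot10^4\delta^2)$ has the claimed order. ■

### 5.2 Small Ensembles Are Hard to Find

For $\mathbf s\in\mathbb R^m$ write $|\mathbf s|=(\frac1m\sum_js_j^2)^{1/2}$. We use the query lower bound for Brouwer fixed points in this norm, rescaled to the cube $[-1,1]^m$.

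**Theorem 6 (Rubinstein, 2016; see also Babichenko and Rubinstein, 2017)** *There are constants $\lambda\ge1$ and $\beta,c_0\in(0,1)$ with the following property for all large $m$. Let $\mathcal F_m$ be the set of maps $f:[-1,1]^m\to[-1,1]^m$ that are $\lambda$-Lipschitz in $|\cdot|$. A randomized algorithm that, for every $f\in\mathcal F_m$, finds a point with $|f(\mathbf s)-\mathbf s|\le\beta$ with probability at least $2/3$ needs $2^{c_0m}$ evaluations of $f$ in the worst case.*

We call such a point an *approximate fixed point*. A continuous rule for selecting a nearly largest coordinate of a vector must sometimes split its weight among many coordinates. The next lemma, proved in Appendix A, gives a rule for which such inputs are hard to find.

**Lemma 7** *There is a constant $C_1\ge1$ such that the following holds for all integers $2\le m\le B$ and $r\ge1$, with $K=B^r$. For every $f\in\mathcal F_m$ there is a map $\mathbf A:\mathbb R^K\to\mathcal P^K$ such that*

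- *(a) $A_i(\mathbf x)>0$ only if $x_i\ge\max_{i'}x_{i'}-1$;*
- *(b) $\|\mathbf A(\mathbf x)-\mathbf A(\mathbf x')\|_1\le r^2B^{C_1}\|\mathbf x-\mathbf x'\|_\infty$;*
- *(c) $\mathbf A(\mathbf x)$ is computed from at most $C_1K\ln B$ evaluations of $f$, and it has at most $m^r$ nonzero entries unless one of these evaluations is at an approximate fixed point.*

**Theorem 8** *For every $\epsilon\in(0,1)$ there is $c=\Omega(\epsilon^2)$ such that the following holds for all large $R$. Let $\Lambda\nu\le1$ and $1\le k\le R^{1-\epsilon}$. There are $N=O_\epsilon(R^2)$, $\gamma>0$, and a family of $\Lambda$-Lipschitz $\gamma$-weak learners with*
$$\rho^*-\gamma\ \le\ \nu k/R^{1-\epsilon}\ \le\ \nu$$
*that has the following property. Any booster that, for every member, finds a combination of size at most $k$ and margin at least $\gamma-\nu$ with probability at least $2/3$ needs $\exp(R^c)$ calls.*

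**Proof** Let $r=\lceil8C_1/\epsilon\rceil$ and $m=\lfloor R^{\epsilon/(2r)}\rfloor$. Let $B$ be the smallest power of 4 that is at least $R^{2/r}$. Then $R^2\le K=B^r\le4^rR^2$. With $s=m^r$ and $L=r^2B^{C_1}$, we have $36sL\le R^\epsilon$ for large $R$.

Take the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere, and let $G$ be its tensor power of order $K$. The rows of $G$ are orthogonal and its column sums equal $\sqrt K$. Put $N=2K$, and let $\mathbf g_1,\dots,\mathbf g_K$ be the rows of $(G,\,-G)$. For $f\in\mathcal F_m$, with $\mathbf A$ from Lemma 7, define
$$\mathbf u(\mathbf d)=\tfrac12\mathbf 1+\sigma\sum_iA_i(\mathbf x)\,\mathbf g_i,\qquad x_i=\frac{\mathbf d\cdot\mathbf g_i}{\delta},\qquad\sigma=3\nu\sqrt{ks},\qquad\delta=\frac{3L\sqrt{ks}}{R}.$$
Since $\sigma^2\le\Lambda\nu/4\le\frac14$, the values lie in $[0,1]$. By (b), the Lipschitz constant is at most $\sigma L/\delta=\Lambda$.

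The average of the $\mathbf g_i$ has entries $\pm K^{-1/2}$. Hence $\max_i\mathbf d\cdot\mathbf g_i\ge-K^{-1/2}\ge-\delta$. By (a), the learner is $\gamma$-weak for $\gamma=\frac12-2\sigma\delta$. On the uniform distribution every hypothesis in its range has edge $\frac12$. Therefore
$$\rho^*-\gamma\le2\sigma\delta=18\nu ksL/R\le\nu k/R^{1-\epsilon}.$$
In particular $\gamma\ge\frac12-\nu$, which is positive because $\nu^2\le1/R$.

Suppose that no call of the booster causes an evaluation of $f$ at an approximate fixed point. By (c), a combination of $k$ answers equals $\frac12\mathbf 1+\sigma\sum_i\alpha_i\mathbf g_i$, where $\boldsymbol\alpha\in\mathcal P^K$ has at most $ks$ nonzero entries. By orthogonality, some entry of $\boldsymbol\alpha^\top G$ has absolute value at least $\|\boldsymbol\alpha\|_2\ge1/\sqrt{ks}$. This entry occurs with both signs among the examples. So the margin is at most $\frac12-3\nu<\gamma-\nu$.

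A successful booster with $Q$ calls thus finds an approximate fixed point with $QC_1K\ln B$ evaluations. Theorem 6 gives $Q\ge2^{c_0m}/(C_1K\ln B)$, which exceeds $\exp(R^{\epsilon/(3r)})$ for large $R$. ■

For $k=1$, this shows that the shortfall tolerated in Theorem 4 cannot be enlarged by any power of $R$. For $k=\lfloor R^{1-\epsilon}\rfloor$, it shows that the ensemble of Theorem 3 cannot be made smaller by any power of $R$ with polynomially many calls.

## 6. Conclusion

For a continuous weak learner, an ensemble serves only to save calls, and we have determined how many it saves. If the edges reach the maximum margin, the optimal number of calls is of order $R\ln N$ with an ensemble and $R^2\ln N$ without one. If the edges may fall short by the desired precision, then about $R$ hypotheses are needed unless exponentially many calls are made. We have not determined the optimal number of calls for sizes strictly between $1$ and $R$ when there is no shortfall.

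## Appendix A. Proof of Lemma 7

We first treat $r=1$. The rule keeps $m$ thresholds and selects, for each, the first coordinate that passes it. This choice is stable whenever the threshold is far from all coordinates. We move the thresholds away from the coordinates in $O(\ln B)$ stages, using $f$ to break ties between moving up and moving down.

*Moving the thresholds.* For $\mathbf x\in\mathbb R^B$ let $\xi_i=\max_{i'}x_{i'}-x_i$. Put
$$p=\beta^2/48,\qquad D=1+3/p,\qquad I=\lceil(1+\ln B)/p\rceil,\qquad F_t(\tau)=\sum_{i=1}^B\exp(-D^t|\xi_i-\tau|).$$
Let clip denote truncation to $[-1,1]$. Start with $\tau_1=\dots=\tau_m=\frac12$. In stage $t=0,\dots,I-1$, write $\tau_j^\pm=\tau_j\pm pD^{-t}$ and compute
$$s_j=\operatorname{clip}\left(\ln\frac{F_{t+1}(\tau_j^-)}{F_{t+1}(\tau_j^+)}\right),\qquad z_j=\operatorname{clip}\left(\frac{2}{\beta}\big(s_j-f_j(\mathbf s)\big)\right).$$
Then replace $\tau_j$ by $\tau_j+z_jpD^{-t}$. Each stage evaluates $f$ once, and the thresholds stay in $[\frac14,\frac34]$.

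*Progress in one stage.* If $|\tau'-\tau_j|\le pD^{-t}$, then a termwise comparison gives $F_{t+1}(\tau')\le e^pF_t(\tau_j)$. Each $\xi_i$ is at distance at least $pD^{-t}$ from one of $\tau_j^\pm$. There its term gains a further factor $e^{-(D-1)p}=e^{-3}$. Hence
$$F_{t+1}(\tau_j^+)+F_{t+1}(\tau_j^-)\le(1+e^{-3})\,e^pF_t(\tau_j).$$
If $z_j=1$, then $s_j>f_j(\mathbf s)\ge-1$, so $F_{t+1}(\tau_j^+)<eF_{t+1}(\tau_j^-)$. It follows that
$$F_{t+1}(\tau_j^+)\le\frac{e}{1+e}(1+e^{-3})\,e^pF_t(\tau_j)\le e^{p-1/4}F_t(\tau_j).$$
The case $z_j=-1$ is symmetric.

Suppose that $\mathbf s$ is not an approximate fixed point, and let $\pi$ be the fraction of indices with $|z_j|=1$. Then $\beta^2<|f(\mathbf s)-\mathbf s|^2\le4\pi+\beta^2/4$, so $\pi\ge\beta^2/6$. The average of $\ln F_t(\tau_j)$ over $j$ therefore drops by at least $\beta^2/24-p=p$ in this stage.

Initially this average is at most $\ln B$. If no stage meets an approximate fixed point, then some final threshold has $F_I(\tau_j)\le1/e$, and so
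$$|\xi_i-\tau_j|\ge D^{-I}\quad\text{for all }i. \tag{6}$$

*Selecting.* With the final thresholds, define
$$\omega_i=\sum_{j=1}^m\Big(\min\big\{\tau_j-\xi_i,\ \min_{i'<i}(\xi_{i'}-\tau_j)\big\}\Big)_+,\qquad\tilde\omega_i=\omega_i+\big(D^{-I}-\|\boldsymbol\omega\|_1\big)_+(1-\xi_i)_+ ,$$
where an empty minimum is $+\infty$. Some $\xi_i$ is zero, so $\|\tilde{\boldsymbol\omega}\|_1\ge D^{-I}$. Let $\mathbf A=\tilde{\boldsymbol\omega}/\|\tilde{\boldsymbol\omega}\|_1$. Only coordinates with $\xi_i<1$ receive weight, which proves (a).

Each $j$ contributes to at most one $\omega_i$. A threshold satisfying (6) contributes at least $D^{-I}$, namely at the first $i$ with $\xi_i<\tau_j$. In that case $\tilde{\boldsymbol\omega}=\boldsymbol\omega$ has at most $m$ nonzero entries, which proves (c).

*The Lipschitz constant.* Run the procedure on $\mathbf x$ and on $\mathbf x'$. Let $E_t=|\boldsymbol\tau-\boldsymbol\tau'|+\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty$ before stage $t$, so that $E_0\le2\|\mathbf x-\mathbf x'\|_\infty$. The function $\ln F_{t+1}$ is $D^{t+1}$-Lipschitz both in $\tau$ and, for the maximum norm, in $\boldsymbol\xi$. Thus
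$$|\mathbf s-\mathbf s'|\le2D^{t+1}E_t,\qquad|\mathbf z-\mathbf z'|\le\frac{2(1+\lambda)}\beta|\mathbf s-\mathbf s'|,\qquad E_{t+1}\le\Big(1+\frac{4pD(1+\lambda)}{\beta}\Big)E_t .$$
The last factor is an absolute constant and $I=O(\ln B)$. Hence $E_I\le B^{O(1)}E_0$.

Next, $\|\boldsymbol\omega-\boldsymbol\omega'\|_1\le BmE_I$, and so $\|\tilde{\boldsymbol\omega}-\tilde{\boldsymbol\omega}'\|_1=O(B^2m)E_I$. Normalization costs a factor of at most $2D^I=B^{O(1)}$. Since $m\le B$, this proves (b) for $r=1$.

*General $r$.* Place the $K$ coordinates at the leaves of a $B$-ary tree of depth $r$. Give each node the value $r\max x_i$, with the maximum taken over the leaves below it. At each internal node, apply the rule above to the values of its children. Let $\mathbf A(\mathbf x)$ be the distribution of the leaf reached by descending from the root with these probabilities.

Each step loses at most $1/r$ in the maximum of the $x_i$, which gives (a). Every node computes its probabilities directly from $\mathbf x$, with Lipschitz constant $rB^{C_1}$. Changing these probabilities one level at a time shows that the constants of the $r$ levels add, which gives (b). Finally, there are fewer than $K$ internal nodes. If none meets an approximate fixed point, then each uses at most $m$ children, which gives (c). ■
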